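# Nearly Minimax Optimal Regret for Multinomial Logistic Bandits with a Hidden Outside Option

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual multinomial logistic (MNL) bandits with non-uniform rewards when the attraction of the outside option is never observed and may change in every round. Existing optimal bounds treat this attraction as a known constant, which excludes both reacting competitors and users with different alternatives. We show that the assumption is statistically unnecessary. One algorithm has regret $\tilde O(d\sqrt T)$ against all policies in two regimes: an adversarial outside option with i.i.d. contexts, and adversarial contexts with an outside option drawn from an arbitrary unknown law. This rate is optimal up to logarithmic factors for every assortment size $K$, and it does not depend on the number of items $N$. If both sequences are adversarial, linear regret is unavoidable. The upper bound extends to any fixed number of hidden taste coefficients, such as price sensitivity, with $d$ replaced by $d+T^{o(1)}$. It therefore covers the random-coefficient logit model with an unknown mixing law. The general algorithm is not computationally efficient. For a fixed catalog, we give a polynomial-time algorithm with regret $\tilde O(N\sqrt T)$ against an adversarial outside option.

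## 1 Introduction

In the MNL bandit problem [1, 2], a seller repeatedly displays at most $K$ of $N$ items, and a user either buys one of them or takes an outside option. In the contextual version [3–7], utilities are linear in $d$-dimensional features. Lee and Oh [6] gave an efficient algorithm with regret $\tilde O(d\sqrt T)$ under non-uniform rewards. They also identified the attraction $v_0$ of the outside option as a parameter that shapes the regret.

Like the other works above, they take $v_0$ to be fixed and known. Their justification is that the features of the outside option, if given, can be subtracted from those of the items. However, the outside option consists of everything the seller does not see, including the offers of its competitors. It differs between users, and it can respond to the seller's past decisions.

Fitting $v_0$ as one more parameter does not solve this problem. Take two items of attraction $1$ with rewards $1$ and $0.8$. Suppose that half of the users have $v_0=0$ and the others have $v_0=\infty$. The fitted value approaches the interval $[1,2]$, and every value in that interval recommends offering both items. This earns $0.45$ per round, while the first item alone earns $0.5$. At the other extreme, treating all attractions as adversarial forces regret of order $\sqrt{N^KT}$ [8]. This leaves two questions:

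- *Is the rate $d\sqrt T$ attainable when the outside option is hidden and arbitrary?*
- *Does the answer extend to hidden differences in taste, under which aggregate choices no longer follow an MNL model even among the displayed items?*

**Table 1.** Regret bounds. Here $\kappa$ is the problem-dependent constant of [6], $\Pi$ is a finite policy class, and $q$ is the number of hidden taste coefficients.

| | | Regret | Contexts | Hidden state | Poly. time |
|---|---|---|---|---|---|
| Lower | Han et al. [8] | $\Omega_K(\sqrt{N^KT})$ | fixed | all attractions | – |
| | Theorem 1(i) | $\Omega(d\sqrt T)$ | fixed | none | – |
| | Theorem 1(ii) | $\Omega(T)$ | adversarial | adversarial $v_0$ | – |
| Upper | Lee and Oh [6] | $\tilde O(d\sqrt T+d^2/\kappa)$ | adversarial | none | yes |
| | EXP4 [9] | $O(\sqrt{N^KT\log\lvert\Pi\rvert})$ | adversarial | arbitrary | no |
| | Theorem 2 | $\tilde O(\sqrt{dT(d+\log\lvert\Pi\rvert)})$ | adversarial | adversarial $v_0$ | no |
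| | Theorem 3 | $\tilde O(d\sqrt T)$ | i.i.d. | adversarial $v_0$ | no |
| | Theorem 3 | $\tilde O(d\sqrt T)$ | adversarial | i.i.d. $v_0$ | no |
| | Theorem 3 | $\tilde O((d+T^{o(1)})\sqrt T)$ | either regime | $v_0$ and $q$ tastes | no |
| | Theorem 4 | $\tilde O(N\sqrt T)$ | fixed | adversarial $v_0$ | yes |

We answer both questions positively. Our contributions are as follows.

- We determine the minimax regret with a hidden outside option. It is $\tilde\Theta(d\sqrt T)$ if either the contexts or the outside options are stochastic, and $\Theta(T)$ if neither is (Theorems 1 and 3). The algorithm need not know which sequence is stochastic, and it needs no bound on $v_0$.
- We show that any fixed number of hidden taste coefficients adds only $T^{o(1)}$ to the dimension. To our knowledge, this is the first near-$\sqrt T$ bound for contextual random-coefficient logit bandits with an unknown mixing law that is linear in $d$ and free of $N$.
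- For a fixed catalog with arbitrary attractions, we give a polynomial-time algorithm (Theorem 4). Competing sellers who run it approach a coarse correlated equilibrium while observing only their own sales.

## 2 Related Work

**Lower bounds.** Chen and Wang [10] proved an $\Omega(\sqrt{NT})$ bound without contexts, and contextual lower bounds are studied in [3, 6]. Han, Wang and Chen [8] showed that adversarial attractions cause an exponential dependence on $K$. Cesa-Bianchi and Papini [11] study related adversarial problems with winner feedback.

**Upper bounds.** The bounds in [3–7] assume one fixed MNL model, as do those of Zhang and Luo [12] for general value functions. Results on outliers [13] and non-stationarity [14] degrade with the number of corrupted rounds or the amount of change. They become linear if $v_0$ fluctuates in every round. Semiparametric bandits [15] allow an adversarial term that is added to all rewards and so does not change the best action. Single-index bandits [16, 17] allow an unknown but fixed link for a single displayed item. In our problem, the hidden state changes which assortment is best.

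**Techniques.** Algorithm 1 is an instance of exploration by optimization [18–20]. It uses the form with aggregated hypotheses that Liu, Wei and Zimmert [21] developed for partly adversarial environments. This framework reduces regret to an information ratio [22], and our contribution is the bound on that ratio. The bound passes through a leave-one-out property related to the star number [23]. Recovering mean utilities from choice probabilities is the demand inversion of Berry, Levinsohn and Pakes [24]. We prove that this inverse has low approximate rank, uniformly over mixing laws. Algorithm 2 combines pairwise estimates against a pivot item, as in [25], with exponential weights for linear bandits [26] and a bonus that cancels bias, as in [27].

## 3 Problem Setting

**Notations.** Let $\mathcal S$ be the family of nonempty subsets of $[N]$ of size at most $K$, and let $T\ge3$. The letters $c,C$ denote positive constants that depend only on $q$ and may change between lines. We write $a\asymp b$ if $cb\le a\le Cb$.

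**MNL bandits with a hidden state.** In round $t$, the agent sees a context $c_t=(x_{ti},z_{ti},r_{ti})_{i\in[N]}$. It consists of features $x_{ti}\in\mathbb R^d$, attributes $z_{ti}\in\mathbb R^q$ and rewards $r_{ti}$. The round also has a hidden state $\omega_t=(v_{t0},\xi_t)\in[0,\infty]\times\mathbb R^q$. The agent offers $S_t\in\mathcal S$ and observes only the choice $i_t\in S_t\cup\{0\}$. Suppressing $t$, the choice probabilities are
$$
P_{w,\omega}(i\mid S)=\frac{\exp(x_i^\top w+z_i^\top\xi)}{v_0+\sum_{j\in S}\exp(x_j^\top w+z_j^\top \xi)},\qquad i\in S,
$$
with $w$ equal to an unknown $w^\star$. The remaining probability goes to the outside option $0$. When $q=0$, only the outside option is hidden.

For a law $\mu$ of $\omega$, we call $M=(w,\mu)$ a *model* and set
$$
P_M=\int P_{w,\omega}\,d\mu(\omega),\qquad R_M(S)=\sum_{i\in S}r_iP_M(i\mid S).
$$
A *policy* maps contexts to assortments, and $\pi_M$ is the policy that maximizes $R_M$. Let $R_t$ be the expected revenue in context $c_t$ under $(w^\star,\omega_t)$. The regret against a policy $\pi$ is
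$$
\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\big[R_t(\pi(c_t))-R_t(S_t)\big].
$$
The pair $(c_t,\omega_t)$ may depend on the whole past, but not on the agent's randomization in round $t$.

**Assumption 1 (Boundedness).** We have $\|w^\star\|_2\le1$, $\|x_{ti}\|_2\le 1$, $r_{ti}\in[0,1]$, $\|z_{ti}\|_\infty\le1$, and $\xi_t\in\Xi:=\{\xi:\|\xi\|_1\le1\}$.

This assumption is in force throughout and applies to all models. It places no restriction on $v_{t0}$. We distinguish two regimes.

- **(A) Adversarial state.** The contexts are i.i.d. from an unknown law, and $c_t$ is independent of the pair (past, $\omega_t$). This includes a fixed catalog facing adaptive competitors.
- **(B) Adversarial contexts.** The state $\omega_t$ is drawn from an unknown law $\mu^\star$, independently of the pair (past, $c_t$). This is the random-coefficient logit model [24]. The setting of [6] is the case where $q=0$ and $\mu^\star$ is a known point mass.

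Our bounds involve the effective dimension
$$
D=d+m_q(T),\qquad m_0(T)=\log T,\qquad m_q(T)=\exp\!\big(C(\log T)^{q/(q+1)}\big)\quad(q\ge1).
$$

## 4 Obstacles to Extending Existing Analyses

**Estimation.** For $q=0$, conditioning on a purchase removes $v_0$ from the likelihood. However, the conditional likelihood contains only utility differences within an assortment. It says nothing about user features shared by all items, and nothing at all when $K=1$. For $q\ge1$, it depends on the hidden law as well.

**Optimism.** Raising utilities is optimistic in [6] because each item of an optimal assortment has reward at least the optimal revenue. An assortment that is best on average over hidden states need not have this property in a given round.

**Dimension.** The revenue is analytic in $\omega$, so it is nearly linear in a few functions of $\omega$. The coefficients, however, depend nonlinearly on $w^\star$. Expanding in $w^\star$ as well would require all monomials of degree about $\log T$ in $d$ variables.

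We expand the inverse map instead. A model predicts given choice probabilities exactly when its utilities $x_i^\top w$ equal the utilities that generate those probabilities. This equation is linear in $w$. Its other side depends on the assortment essentially through a few moments, so it can be expanded without any growth in $d$.

## 5 Algorithms and Main Results

### 5.1 Regret Lower Bounds

**Theorem 1 (Regret lower bounds).** *Let $q=0$ and fix any algorithm.*

*(i) For all $d,K$ and $T\ge d^2$, there is an instance with a fixed context and $v_{t0}\equiv K$ on which $\sup_\pi\mathrm{Reg}_T(\pi)\ge c\,d\sqrt T$.*

*(ii) For $N=K=2$ and $w^\star=0$, there are a deterministic sequence $(c_t,v_{t0})$ and a constant $v$ such that $\mathrm{Reg}_T(\pi_{(0,\delta_v)})\ge T/144$.*

**Discussion of Theorem 1.** Part (i) is a standard hypercube bound in the spirit of [3, 6], and its instance belongs to both regimes. Part (ii) shows that one of the two sequences must be restricted. This is so even if $w^\star$ is known and the benchmark only chooses the best constant $v_0$. The proof is in Appendix B.

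### 5.2 Regret Upper Bound against a Finite Policy Class

Fix a context. A *reference* $\bar P$ assigns to each $S$ a nonnegative vector $(\bar P(i\mid S))_{i\in S}$ of total mass at most $1$, with $\bar P(i\mid S)\le e^4\bar P(j\mid S)$ for all $i,j\in S$. Every mixture of models is a reference. Define
$$
\mathrm{err}_M(S)^2=|S|\sum_{i\in S}\big(P_M(i\mid S)-\bar P(i\mid S)\big)^2 .
$$
The following lemma is our main structural result.

**Lemma 1 (Leave-one-out property).** *There are a constant $C_1\ge1$ and an integer $n\le CD\log(2K)$ with the following property. For every context, reference and list $S_1,\dots,S_n\in\mathcal S$, some index $a$ satisfies*
$$
\mathrm{err}_M(S_a)^2\le C_1\sum_{b\ne a}\mathrm{err}_M(S_b)^2+\frac{C_1D}{T^2}\qquad\text{for every model }M. \tag{1}
$$

**The algorithm.** Let $\mathcal W$ be a $1/T$-net of the unit ball with $|\mathcal W|\le(3T)^d$. The hypotheses are the pairs $h=(w_h,\pi_h)\in\mathcal H=\mathcal W\times\Pi$. They make no claim about the hidden state.

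Given weights $\rho\in\Delta(\mathcal H)$ and a context $c$, put $S_h=\pi_h(c)$. The agent chooses a distribution $\lambda\in\Delta(\mathcal S)$. For each possible observation $(S,i)$, it also chooses new weights $\rho'(\cdot\mid S,i)\in\Delta(\mathcal H)$ with $\rho'\ge\rho/2$. The loss of this choice at $(h,\omega)$ is
$$
\mathcal L(\lambda,\rho';h,\omega)=\mathbb E_{S\sim\lambda}\Big[\eta\big(R_{w_h,\omega}(S_h)-R_{w_h,\omega}(S)\big)-\mathbb E_{i\sim P_{w_h,\omega}(\cdot\mid S)}\log\frac{\rho'(h\mid S,i)}{\rho(h)}\Big].
$$

> **Algorithm 1 (ExO-MNL).** Input: $\Pi$ and $\eta\in(0,1]$. Let $\rho_1$ be uniform on $\mathcal H$. In round $t$:
> 1. Observe $c_t$. With $\rho=\rho_t$, find $(\lambda_t,\rho'_t)$ minimizing $\sup_{h,\omega}\mathcal L$.
> 2. Offer $S_t\sim\lambda_t$ and observe $i_t$.
> 3. Set $\rho_{t+1}=\rho'_t(\cdot\mid S_t,i_t)$.

**Theorem 2 (Regret upper bound, finite class).** *Let contexts and hidden states both be chosen by an adaptive adversary. With $\eta$ as in Appendix C, Algorithm 1 satisfies, for every $\pi\in\Pi$,*
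$$
\mathrm{Reg}_T(\pi)\le C\sqrt{TD\log(2K)\log T\,\big(d\log T+\log|\Pi|\big)} .
$$

**Discussion of Theorem 2.** The number of assortments, which appears in the bound for EXP4, is replaced by the effective dimension $D$. There is no term in $1/\kappa$, which is of order $K^2$ in [6]. The proof is in Appendix C.

### 5.3 Minimax Optimal Regret against All Policies

**Theorem 3 (Regret upper bound, all policies).** *There is a finite class $\Pi$, determined by $d,q,K,T$, for which Algorithm 1 satisfies*
$$
\sup_\pi\mathrm{Reg}_T(\pi)\le C\,\big(d+m_q(T)\big)\sqrt T\,\log T\,\log(2K)
$$
*in both regimes (A) and (B). The supremum is over all measurable policies.*

**Discussion of Theorem 3.** For $q=0$, the bound matches Theorem 1(i) up to logarithmic factors. In the worst case, an unseen adaptive competitor therefore costs only logarithmic factors more than a known constant outside option. For $q\ge1$, the hidden tastes contribute an additive $T^{o(1)}$ to the dimension. In regime (B), the benchmark knows both $w^\star$ and $\mu^\star$. The law $\mu^\star$ needs no density, finite support or parametric form, and it need not be identifiable. The proof is in Appendix E.

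## 6 A Polynomial-Time Algorithm for a Fixed Catalog

Now let $q=0$. Each item has a fixed known reward $r_i\in[0,1]$ and a fixed unknown attraction $v_i>0$, and $K\le N$. In this section, the ratios $v_i/v_j$ are unrestricted.

**Theorem 4 (Efficient algorithm).** *Algorithm 2 in Appendix F runs in time $\mathrm{poly}(N,T)$. Against any adaptive sequence $v_{t0}\in[0,\infty]$, its regret relative to every fixed assortment is at most $CN\sqrt T\log^2(NT)$.*

**Discussion of Theorem 4.** Consider sellers with disjoint catalogs of size at most $N$, whose users choose from the union of the displayed assortments according to an MNL model [28]. For each seller, the rivals' assortments only add to $v_{t0}$. Suppose that all sellers run Algorithm 2 independently. By Theorem 4, no seller gains more than $\tilde O(N/\sqrt T)$ from a fixed deviation at a uniformly random round. The law of the assortment profile at that round is thus an $\tilde O(N/\sqrt T)$-coarse correlated equilibrium. Treating each assortment as a separate arm gives only $\tilde O(N^{K/2}/\sqrt T)$.

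## 7 Conclusion

The $d\sqrt T$ rate for contextual MNL bandits survives when the outside option is hidden, and it nearly survives when a few taste coefficients are hidden too. Three questions remain open. First, Algorithm 1 is not efficient, and we do not know whether a polynomial-time algorithm can match Theorem 3. Second, Theorem 4 is a factor $\sqrt N$ above the lower bound of [10]. Third, we do not know whether $m_q(T)$ can be made polylogarithmic for $q\ge1$.

# Appendix

## A Properties of the MNL Function with a Hidden State

An assortment $S$ has *scale* $k\in\{1,2,4,\dots\}$ if $k\le|S|<2k$. Fix $k$, and put $\beta=k/(v_0+k)\in[0,1]$. For utilities $u\in\mathbb R^S$ and a function $W$ on $\Xi$, define
$$
W_u(\xi)=\frac1k\sum_{j\in S}e^{u_j+z_j^\top\xi},\qquad \Delta_W=1-\beta+\beta W(\xi).
$$
The choice probabilities in state $\omega$ are
$$
p_i=\frac{\beta e^{u_i+z_i^\top\xi}}{k\,\Delta_{W_u}},\qquad p_0=\frac{1-\beta}{\Delta_{W_u}} . \tag{2}
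$$
Fix a law $\mu$ and write
$$
P_u(i)=\mathbb E_\mu p_i,\qquad \bar\beta=\mathbb E_\mu\beta,\qquad s=\mathbb E_\mu\beta(1-\beta),\qquad s'=\mathbb E_\mu\beta^2.
$$
For $\delta\in\mathbb R^S$, let $\|\delta\|$ and $\mathrm{sd}(\delta)$ be its root mean square and standard deviation under the uniform law on $S$.

### A.1 Distance between choice probabilities

**Lemma A.1.** *Let $u,u'\in[-C_0,C_0]^S$ for a constant $C_0$, and let $\delta=u-u'$. Then*
$$
|S|\sum_{i\in S}\big(P_u(i)-P_{u'}(i)\big)^2\asymp s'^2\,\mathrm{sd}(\delta)^2+s^2\|\delta\|^2 .
$$

*Proof.* The derivative of $p_i$ in direction $\delta$ is $p_ip_0\delta_i+\sum_{j\in S}p_ip_j(\delta_i-\delta_j)$. By (2), $|S|p_i\asymp\beta$ and $p_0\asymp1-\beta$. Integrating from $u'$ to $u$ and over $\mu$ gives $|S|(P_u-P_{u'})=L\delta+B\delta=:y$. Here $B$ is diagonal with entries $\asymp s$, and
$$
(L\delta)_i=\frac1{|S|}\sum_jA_{ij}(\delta_i-\delta_j),\qquad A_{ij}=A_{ji}\asymp s'.
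$$
The matrix $L$ is symmetric, vanishes on constants, and satisfies $\langle L\delta,\delta\rangle\asymp s'\,\mathrm{sd}(\delta)^2$ for every $\delta$. Hence $\|L\delta\|\asymp s'\,\mathrm{sd}(\delta)$, which gives the upper bound on $\|y\|^2$.

For the lower bound, $\langle y,\delta\rangle\ge cs\|\delta\|^2$ gives $s\|\delta\|\le C\|y\|$. It follows that $\|L\delta\|\le\|y\|+\|B\delta\|\le C\|y\|$. ∎

### A.2 Low-rank inversion

Assume $s>0$, and define the probability measures $d\mu_1=\beta\,d\mu/\bar\beta$ and $d\mu_2=\beta(1-\beta)\,d\mu/s$. The purchase probability at utilities $u$ is $G(W_u)$, where
$$
G(W)=\mathbb E_\mu\frac{\beta W(\xi)}{\Delta_W}=\bar\beta+s\,\Psi(W),\qquad \Psi(W)=\mathbb E_{\mu_2}\frac{W(\xi)-1}{\Delta_W}. \tag{3}
$$
The integrand of $\Psi$ has derivative $\Delta_W^{-2}$ in $W(\xi)$, so $\Psi$ is increasing. Let $\mathcal A=[\Psi(e^{-4}),\Psi(e^4)]$, where the arguments are constant functions. Then $0\in\mathcal A\subseteq[-e^4,e^4]$.

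**Lemma A.2.** *There are constants $r,L_0,C_0$ and a set $\mathcal P$ of at most $Cm_q(T)$ monomials in the variables $(X_\gamma)_{\gamma\in\mathbb N^q}$ and $z\in\mathbb R^q$, where $\mathcal P$ depends only on $q$ and $T$, with the following property.*

*Fix $k$, a law $\mu$ with $s>0$, a number $\alpha_0\in\mathcal A$, and a probability measure $Q_0$ on $[-1,1]^q$. Then there is $F\in\mathrm{span}\,\mathcal P$ such that the following holds. Let $S$ have scale $k$, let $\sigma$ be a probability vector on $S$ with $\sigma_i\le e^4\sigma_j$, and let $\alpha\in\mathbb R$. Put*
$$
Q=\sum_{i\in S}\sigma_i\delta_{z_i},\qquad X_0=\alpha-\alpha_0,\qquad X_\gamma=\int z^\gamma\,d(Q-Q_0)\quad(\gamma\neq0).
$$
*If $|X_\gamma|\le r$ for all $|\gamma|\le L_0$, then some $\psi\in[-C_0,C_0]^S$ satisfies*
$$
P_\psi(i)=(\bar\beta+s\alpha)\,\sigma_i,\qquad\big|\psi_i-\log(k\sigma_i)-F(X,z_i)\big|\le1/T\qquad(i\in S).
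$$

For $q=0$, the set $\Xi$ is a single point and $X_0$ is the only variable.

*Proof.* **Step 1: a fixed-point system.** For a continuous function $f$ on $\Xi$, define
$$
\varphi_f(z)=\mathbb E_{\mu_1}\frac{e^{z^\top\xi}}{\Delta_{e^f}},\qquad \mathcal T_Qf(\xi)=\int\frac{e^{z^\top\xi}}{\varphi_f(z)}\,dQ(z).
$$
Suppose that a real function $f$ and a real number $\tau$ solve
$$
f=\tau+\log\mathcal T_Qf,\qquad\Psi(e^f)=\alpha. \tag{4}
$$
Set $\psi_i=\log(k\sigma_i)+\tau-\log\varphi_f(z_i)$. Then $W_\psi=e^\tau\mathcal T_Qf=e^f$, so (2) gives $P_\psi(i)=\bar\beta e^\tau\sigma_i$. Summing over $i$ and using (3) gives $\bar\beta e^\tau=\bar\beta+s\alpha$. It therefore suffices to solve (4) with $(f,\tau)$ bounded, and to approximate $\tau-\log\varphi_f(z)$ by a polynomial.

**Step 2: a solution at $(\alpha_0,Q_0)$.** Let $\mathcal C$ be the compact convex set of functions $\Xi\to[-6,6]$ that are $1$-Lipschitz for $\|\cdot\|_1$. For $f\in\mathcal C$, the function $\log\mathcal T_{Q_0}f$ is bounded by $C$ and is $1$-Lipschitz, so its oscillation is at most $2$.

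By strict monotonicity of $\Psi$, there is a unique $\tau$ such that $\tilde f=\tau+\log\mathcal T_{Q_0}f$ has $\Psi(e^{\tilde f})=\alpha_0$, and $\tau$ is continuous in $f$. Since $\alpha_0\in\mathcal A$, we have $\max\tilde f\ge-4$ and $\min\tilde f\le4$. Thus $\tilde f\in\mathcal C$. Schauder's theorem gives a solution $(f_0,\tau_0)$ of (4), and $|\tau_0|\le C$.

**Step 3: the linearization has a uniformly bounded inverse.** The derivative of $f\mapsto\log\mathcal T_{Q_0}f$ at $f_0$ is
$$
(\mathcal K\delta)(\xi)=\mathbb E_{\omega'\sim\mu_1}\big[\ell(\xi,\omega')\,\vartheta(\omega')\,\delta(\xi')\big].
$$
Writing $\Delta'$ for $\Delta_{e^{f_0}}$ at $\omega'$, the two factors are
$$
\vartheta(\omega')=\frac{\beta'e^{f_0(\xi')}}{\Delta'}\in[0,1],\qquad \ell(\xi,\omega')=\frac{1}{\Delta'\,\mathcal T_{Q_0}f_0(\xi)}\int\frac{e^{z^\top(\xi+\xi')}}{\varphi_{f_0}(z)^2}\,dQ_0(z).
$$
We have $\ell\ge c$ and $\mathbb E_{\mu_1}\ell(\xi,\cdot)=1$. The derivative of $f\mapsto\Psi(e^f)$ is the positive functional $\Psi'\delta=\mathbb E_{\mu_2}[e^{f_0}\delta/\Delta_{e^{f_0}}^2]$, and $\Psi'1\asymp1$.

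We must solve
$$
\delta-\mathcal K\delta-t=y,\qquad\Psi'\delta=y_0
$$
for a function $\delta$ and a scalar $t$, with $\|\delta\|_\infty+|t|\le C(\|y\|_\infty+|y_0|)$. It suffices to treat real data. Subtracting the constant $y_0/\Psi'1$ from $\delta$ reduces to the case $y_0=0$.

If $\Psi'\delta=0$, then $\min\delta\le0\le\max\delta$. Consequently $\|\delta\|_\infty\le\mathrm{osc}(\delta)$, and $\vartheta\delta$ takes values in $[\min\delta,\max\delta]$. All the densities $\ell(\xi,\cdot)$ are at least $c$, so
$$
\mathrm{osc}(\mathcal K\delta)\le(1-c)\,\mathrm{osc}(\delta).
$$
Hence the map $\delta\mapsto\mathcal K\delta+y$, followed by projection onto $\ker\Psi'$ along the constants, is a contraction of $(\ker\Psi',\mathrm{osc})$. Its fixed point is the unique solution and obeys the required bound. This bound does not depend on $s$ or $\bar\beta$.

**Step 4: holomorphic dependence.** Let $f$ be complex with $\|f-f_0\|_\infty\le0.03$, and let $z\in\mathbb C^q$ satisfy $\|z\|_\infty\le3/2$. The integrand of $\varphi_f(z)$ has modulus $\asymp1$ and argument at most $1.53<\pi/2$ in absolute value. Thus $\mathrm{Re}\,\varphi_f(z)\ge c$.

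By Cauchy's estimate, the Taylor coefficients $a_\gamma(f,\xi)$ of $z\mapsto e^{z^\top\xi}/\varphi_f(z)$ are bounded by $C(2/3)^{|\gamma|}$. For a bounded complex sequence $\zeta=(\zeta_\gamma)_{\gamma\in\mathbb N^q}$, define
$$
\mathcal T(f,\zeta)=\mathcal T_{Q_0}f+\sum_{\gamma\ne0}a_\gamma(f,\cdot)\,(6/5)^{|\gamma|}\zeta_\gamma,
$$
$$
\Phi(f,\tau;\zeta)=\big(f-\tau-\log\mathcal T(f,\zeta),\ \ \Psi(e^f)-\alpha_0-\zeta_0\big).
$$
For $\zeta_\gamma=(5/6)^{|\gamma|}X_\gamma$, the equation $\Phi=0$ is exactly (4).

The map $\Phi$ is holomorphic and bounded by $C$ on a supremum-norm ball of radius $c$ around $(f_0,\tau_0;0)$. Cauchy's estimates bound its first two derivatives on the ball of half that radius. Let $J_0$ be the linearization inverted in Step 3. Then there is a constant $r_0$ such that, whenever $\|\zeta\|_\infty<r_0$, the map
$$
(f,\tau)\mapsto(f,\tau)-J_0^{-1}\Phi(f,\tau;\zeta)
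$$
is a $\frac12$-contraction of a fixed small ball around $(f_0,\tau_0)$ into itself. Its iterates from $(f_0,\tau_0)$ are holomorphic in $\zeta$, are real for real $\zeta$, and converge uniformly. Their limit $(f(\zeta),\tau(\zeta))$ solves $\Phi=0$. Therefore
$$
H(\zeta,z)=\tau(\zeta)-\log\varphi_{f(\zeta)}(z)
$$
is holomorphic and bounded by $C$ on $\{\|\zeta\|_\infty<r_0\}\times\{\|z\|_\infty<3/2\}$.

**Step 5: truncation.** Let $\theta=6/7$ and $r=r_0/2$. Choose $L_0$ so that $2(5/6)^l\le r_0\theta^l$ for all $l>L_0$. Give $\zeta_\gamma$ the weight $\max(1,|\gamma|)$ and each $z_j$ the weight $1$. Under the hypothesis of the lemma, each variable is at most $\theta^{\text{weight}}$ times the radius of its disc.

Setting $\zeta_\gamma=0$ for $|\gamma|>L$ changes $H$ by at most $C\theta^L$. In the Taylor series in the remaining variables, a term of total weight $l$ is at most $C\theta^l$, by Cauchy's estimate. The generating function of all monomials by weight is
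$$
Z(t)=\sum e^{-t\cdot\text{weight}}=(1-e^{-t})^{-(q+1)}\prod_{\gamma\ne0}\big(1-e^{-t|\gamma|}\big)^{-1}.
$$
For $q\ge1$, the logarithm of the product is
$$
\sum_{j\ge1}\frac1j\big[(1-e^{-jt})^{-q}-1\big]\le\sum_{j\ge1}\frac{C}{j(jt)^q}\le Ct^{-q}.
$$
In particular, $Z(t)<\infty$ for all $t>0$. The terms of weight above $L$ thus sum to at most $C\theta^{L/2}Z(\frac12\log\frac1\theta)\le C\theta^{L/2}$.

Take $L=C\log T$, and let $\mathcal P$ consist of the monomials of weight at most $L$. The total error is then at most $1/T$. For $q=0$ we have $|\mathcal P|\le L+1$. For $q\ge1$, choosing $t=L^{-1/(q+1)}$ gives $|\mathcal P|\le e^{tL}Z(t)\le\exp(CL^{q/(q+1)})$. ∎

## B Proof of Theorem 1

**Part (i).** The catalog contains $K$ copies of each $x\in\{\pm1/\sqrt d\}^d$, all with reward $1$. Let $w\in\{\pm\epsilon/\sqrt d\}^d$, where $\epsilon=d/(4\sqrt T)\le1/4$. An assortment of total attraction $V$ earns $V/(K+V)$, and the optimal assortment has $V=Ke^\epsilon$.

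Each coordinate in which an item's sign differs from that of $w$ lowers its utility by $2\epsilon/d$. Each empty slot lowers $V$ by at least $1\ge2\epsilon$. Define
$$
A_j^w=\frac1{KT}\sum_t\#\{i\in S_t:\ x_{ij}w_j>0\}\in[0,1].
$$
The regret under $w$ is then at least $c(\epsilon T/d)\sum_j\mathbb E_w(1-A_j^w)$.

Let $w'$ differ from $w$ only in coordinate $j$, so that $A_j^w+A_j^{w'}\le1$. The utility differences, including $0$ for the outside option, lie in an interval of length $4\epsilon/d$. By Hoeffding's lemma, the KL divergence per round is at most $2\epsilon^2/d^2=1/(8T)$ for every assortment. By Pinsker's inequality, the two laws of the history are within $1/4$ in total variation. Thus
$$
\mathbb E_w(1-A_j^w)+\mathbb E_{w'}(1-A_j^{w'})\ge3/4.
$$
Averaging over $w$ and summing over $j$ gives regret at least $c\epsilon T=c\,d\sqrt T/4$.

**Part (ii).** The rewards are $1$ and $r_t\in(1/4,1/2)$, so $\{2\}$ is dominated by $\{1\}$. The gain from offering $\{1,2\}$ instead of $\{1\}$ is
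$$
\frac{r_t(1+v_{t0})-1}{(1+v_{t0})(2+v_{t0})}.
$$
This is at most $-1/4$ if $v_{t0}=0$, and it lies in $[1/72,1/24]$ if $v_{t0}=7$.

Maintain an open interval, initially $(1/4,1/2)$, and let $r_t$ be its midpoint. Draw $v_{t0}\in\{0,7\}$ so that the expected gain is zero. The value $7$ then has probability at least $1/2$. Keep the lower half of the interval if $v_{t0}=7$, and the upper half otherwise.

No algorithm earns more in expectation than always offering $\{1\}$. Choose $v$ so that $1/(1+v)$ lies in the final interval. The policy $\pi_{(0,\delta_v)}$ offers both items exactly when $r_t>1/(1+v)$, which is exactly when $v_{t0}=7$. Its expected advantage is therefore at least $T/144$. The sequence does not depend on the algorithm's actions, so some realization attains this bound. ∎

## C Proof of Theorem 2

### C.1 Main proof of Theorem 2

**Lemma C.1 (Information ratio).** *Let $h$ be a finitely supported random index, with associated models $M_h$ and assortments $S_h$. Let $S$ be an independent copy of $S_h$, and draw $i\sim P_{M_h}(\cdot\mid S)$. Let $I$ be the mutual information between $h$ and $(S,i)$. Then, with $\Gamma=CD\log(2K)\log T$,*
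$$
\mathbb E\big[R_{M_h}(S_h)-R_{M_h}(S)\big]\le\sqrt{\Gamma I}+\sqrt\Gamma/T .
$$

**The value of one round.** Use the variables $\lambda(S)$ and $\lambda(S)\rho'(h\mid S,i)$. The feasible set is then compact and convex. On it, $\mathcal L$ is convex, because $(x,y)\mapsto x\log(x/y)$ is convex. It is also continuous, because $1/2\le\rho'/\rho\le1/\min_h\rho(h)$. The minimax theorem gives
$$
\min_{\lambda,\rho'}\sup_{h,\omega}\mathcal L=\sup_\nu\min_{\lambda,\rho'}\mathbb E_\nu\mathcal L,
$$
where $\nu$ ranges over finitely supported laws of $(h,\omega)$.

Given $\nu$, let $M_h=(w_h,\nu(\cdot\mid h))$. Take $\lambda$ to be the law of $S_h$. Take $\rho'$ to be the average of $\rho$ and the posterior $\nu(h\mid S,i)$, with $\rho'=\rho$ on observations of probability zero. By the AM–GM inequality,
$$
\mathbb E\log\frac{\rho'(h\mid S,i)}{\rho(h)}\ge\frac12\,\mathbb E\log\frac{\nu(h\mid S,i)}{\rho(h)}=\frac12\Big(I+\mathbb E\log\frac{\nu(h)}{\rho(h)}\Big)\ge\frac I2 .
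$$
By Lemma C.1, the value of the program is at most $V:=\eta^2\Gamma/2+\eta\sqrt\Gamma/T$.

**Summing over rounds.** Let $h^\circ=(w^\circ,\pi)$, where $w^\circ\in\mathcal W$ satisfies $\|w^\circ-w^\star\|_2\le1/T$. Define
$$
Y_t=\log\frac{\rho_{t+1}(h^\circ)}{\rho_t(h^\circ)}\ge-\log2.
$$
Condition on the past, $c_t$ and $\omega_t$. Let $\mathrm{reg}_t$ and $\mathrm{reg}_t^\circ$ be the expected regret of $\lambda_t$ against $\pi$ under $w^\star$ and $w^\circ$, respectively. If $i_t$ were drawn under $w^\circ$, the mean of $Y_t$ would be at least $y:=\eta\,\mathrm{reg}_t^\circ-V$, and $y\le1$.

Each choice probability under $w^\star$ is at least $1-2/T$ times its value under $w^\circ$. Hence $\mathrm{reg}_t\le\mathrm{reg}_t^\circ+4/T$ and
$$
\mathbb E_tY_t+\log2\ge(1-2/T)(y+\log 2).
$$
Together these give $\eta\,\mathrm{reg}_t\le\mathbb E_tY_t+V+8/T$. Since $\sum_tY_t\le\log|\mathcal H|$, we obtain
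$$
\mathrm{Reg}_T(\pi)\le\frac{\log|\mathcal H|+8}{\eta}+\frac{\eta\Gamma T}2+\sqrt\Gamma .
$$
Choose $\eta=\min\{1,\sqrt{(\log|\mathcal H|+8)/(\Gamma T)}\}$. If $\eta<1$, the theorem follows from $\log|\mathcal H|\le d\log(3T)+\log|\Pi|$. If $\eta=1$, it follows from $\mathrm{Reg}_T(\pi)\le T$. ∎

### C.2 Proof of Lemma C.1

Use the reference $\bar P=\mathbb E_hP_{M_h}$. Write $\mathrm{err}_h=\mathrm{err}_{M_h}$, which is at most $e^4$, and set $E_h^2=\mathbb E_S\,\mathrm{err}_h(S)^2$. Since $S$ and $S_h$ have the same law, the left side of the lemma equals
$$
\mathbb E\sum_{i\in S_h}r_i\big(P_{M_h}-\bar P\big)(i\mid S_h)\le\mathbb E\,\mathrm{err}_h(S_h).
$$
We have $x\log(x/y)-x+y\ge(x-y)^2/(2\max\{x,y\})$, and all item probabilities are at most $e^4/|S|$. Therefore
$$
I=\mathbb E\,\mathrm{KL}\big(P_{M_h}(\cdot\mid S)\,\|\,\bar P(\cdot\mid S)\big)\ge\frac{\mathbb E E_h^2}{2e^4} . \tag{5}
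$$

Let $\varepsilon^2=C_1D/T^2$. Define $t_h\in[0,\infty]$ as the infimum of all $t\ge0$ with $\mathrm{err}_h(S_h)^2\le tE_h^2+\varepsilon^2$. We claim that
$$
p:=\Pr(t_h>t)\le4C_1n/t\qquad\text{for all }t>0. \tag{6}
$$
Assume $p>0$, and draw $h_1,\dots,h_{2n}$ independently from the law of $h$ conditioned on $t_h>t$. Call an index *covered* if (1) holds for it in the list $S_{h_1},\dots,S_{h_{2n}}$. Fewer than $n$ indices are uncovered, since otherwise Lemma 1 applied to $n$ of them gives a contradiction. By symmetry, index $1$ is covered with probability at least $1/2$. In that event,
$$
tE_{h_1}^2<C_1\sum_{b\ne1}\mathrm{err}_{h_1}(S_{h_b})^2 .
$$
Given $h_1$, the sum has mean at most $2nE_{h_1}^2/p$. By Markov's inequality, the displayed event has probability at most $2C_1n/(pt)$. This proves (6).

Put $t^*=4C_1nT$. By (6), $\Pr(t_h>t^*)\le1/T$ and $\mathbb E\min(t_h,t^*)\le4C_1n(1+\log T)$. The Cauchy–Schwarz inequality now gives
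$$
\mathbb E\,\mathrm{err}_h(S_h)\le\sqrt{4C_1n(1+\log T)\,\mathbb EE_h^2}+\varepsilon+e^4/T .
$$
Combining this with (5) completes the proof. ∎

## D Proof of Lemma 1

Write $\bar P(i\mid S_b)=g_b\sigma_{bi}$, where $g_b\in[0,1]$ and $\sigma_b$ is a probability vector, taken uniform if $g_b=0$. Let $Q_b=\sum_i\sigma_{bi}\delta_{z_i}$. Put $D'=d+1+|\mathcal P|\le CD$, with $\mathcal P$ from Lemma A.2.

**Step 1: choosing the index.** There are at most $1+\log_2K$ scales. Keep only the assortments of the most frequent scale $k$. Sort them by $g_b$, and split them into three consecutive groups $B^-,B^0,B^+$ of equal size, discarding at most two.

Divide the range of $(g_b)_{b\in B^0}$ into $\lceil2e^4/r\rceil$ equal intervals. For each $1\le|\gamma|\le L_0$, divide $[-1,1]$ into intervals of length at most $r$, and record which one contains $\int z^\gamma dQ_b$. This splits $B^0$ into at most $C$ cells. For a suitable $n\le CD\log(2K)$, some cell contains a set $B$ of $4D'+1$ indices. Fix $b_0\in B$.

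For $b\in B$ and $i\in S_b$, let $\chi_{bi}\in\mathbb R^{D'}$ consist of $x_i$, $\log(k\sigma_{bi})$, and the monomials of $\mathcal P$ evaluated at
$$
X_0=g_b-g_{b_0},\qquad X_\gamma=\int z^\gamma d(Q_b-Q_{b_0}),\qquad z=z_i .
$$
Let $U_b$ and $U'_b$ be the second-moment and covariance matrices of $\chi_{bi}$ for $i$ uniform in $S_b$.

With $U=\sum_{b\in B}U_b$, we have $\sum_{b\in B}\mathrm{tr}(U^+U_b)\le D'$. Hence all but at most $2D'$ indices satisfy $U_b\preceq U/2$. The same holds for the matrices $U'_b$. So some $a\in B$ satisfies
$$
U_a\preceq\sum_{b\in B\setminus\{a\}}U_b,\qquad U'_a\preceq\sum_{b\in B\setminus\{a\}}U'_b . \tag{7}
$$

This choice does not involve a model. Now fix $M=(w,\mu)$, and let $E^2=\sum_{b\ne a}\mathrm{err}_M(S_b)^2$, summed over the original list. We may assume $s>0$. The case $s=0$ follows by mixing $\mu$ with a vanishing amount of a law that has $v_0=k$.

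**Step 2: choosing target purchase probabilities.** Let $u_b=(x_i^\top w)_{i\in S_b}$. For assortments of scale $k$, the function $W_{u_b}$ takes values in $[e^{-3},e^3]$. Define the interval $J=\bar\beta+s\mathcal A$. By (3), $G(W_{u_b})$ is within $Cs$ of $\bar\beta$, and it is at distance at least $cs$ from the complement of $J$. Also, $|G(W_{u_b})-g_b|\le\mathrm{err}_M(S_b)$. Therefore
$$
|g_b-\bar\beta|\le\mathrm{err}_M(S_b)+Cs,\qquad\text{and}\qquad g_b\notin J\ \Longrightarrow\ \mathrm{err}_M(S_b)\ge cs. \tag{8}
$$

*Case 1: both $B^-$ and $B^+$ contain an index with $g_b\in J$.* Then $g_b\in J$ for every $b\in B^0$. Set $\alpha_b=(g_b-\bar\beta)/s\in\mathcal A$. Since $\mathcal A$ has length at most $2e^4$, the choice of the cell gives $|\alpha_b-\alpha_{b_0}|\le r$ for all $b\in B$.

*Case 2: one of $B^-$ and $B^+$ has no such index.* Then (8) gives $|B|s^2\le CE^2$. Set $\alpha_b=0$ for all $b\in B$. By (8),
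$$
\sum_{b\in B\setminus\{a\}}(g_b-\bar\beta)^2\le CE^2.
$$
Moreover, $g_a$ lies between a value from $B^-$ and a value from $B^+$. Applying (8) to those two indices gives $|g_a-\bar\beta|\le E+Cs\le CE$.

In both cases, $\alpha_b-\alpha_{b_0}$ is a fixed multiple of $g_b-g_{b_0}$, and
$$
\sum_{b\in B}(\bar\beta+s\alpha_b-g_b)^2\le CE^2 . \tag{9}
$$

**Step 3: linearizing.** Apply Lemma A.2 with base point $(\alpha_{b_0},Q_{b_0})$. For each $b\in B$, it gives a bounded vector $\psi_b$ with $P_{\psi_b}=(\bar\beta+s\alpha_b)\sigma_b$. The polynomial $F$ is the same for all $b$. Hence a single vector $\theta\in\mathbb R^{D'}$ satisfies
$$
|u_{bi}-\psi_{bi}-\chi_{bi}^\top\theta|\le1/T\qquad(b\in B,\ i\in S_b).
$$
Define
$$
\tilde e_b^2=|S_b|\sum_{i\in S_b}\big(P_{u_b}(i)-P_{\psi_b}(i)\big)^2,\qquad y_b=\theta^\top(s'^2U'_b+s^2U_b)\,\theta.
$$
Lemma A.1 gives $\tilde e_b^2\le C(y_b+T^{-2})$ and $y_b\le C(\tilde e_b^2+T^{-2})$. By (7), $y_a\le\sum_{b\in B\setminus\{a\}}y_b$. Thus
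$$
\tilde e_a^2\le C\sum_{b\in B\setminus\{a\}}\tilde e_b^2+CD/T^2 .
$$
Finally, the triangle inequality gives $|\tilde e_b-\mathrm{err}_M(S_b)|\le e^4|\bar\beta+s\alpha_b-g_b|$. Together with (9), this yields $\mathrm{err}_M(S_a)^2\le CE^2+CD/T^2$. ∎

## E Proof of Theorem 3

**A net of hidden laws.** By (2), the revenue of an assortment of scale $k$ in state $\omega$ is
$$
\frac{\beta\,k^{-1}\sum_{i\in S}r_ie^{u_i+z_i^\top\xi}}{1-\beta+\beta W_u(\xi)} .
$$
On $[0,1]\times\Xi$, the denominator is at least $e^{-2}$. The revenue is therefore holomorphic in $(\beta,\xi)$ and bounded by $C$ on a polydisc of constant radius $c_0$ around each point of this set. Both constants are uniform over contexts, $w$ and $S$.

Partition $[0,1]\times\Xi$ into at most $C$ cells, each within distance $c_0/2$ of one of its points. On each cell, truncate the Taylor series around that point at degree $C\log T$. Doing this for every scale gives fixed functions $f_1,\dots,f_m$ of $\omega$, with
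$$
|f_l|\le1,\qquad m\le C\log(2K)\log^{q+1}T .
$$
Each $f_l$ is a rescaled monomial restricted to a cell. By Cauchy's estimate, every revenue function is uniformly within $1/T$ of some $\sum_la_lf_l$ with $\sum_l|a_l|\le C$.

Classify the laws $\mu$ by rounding each $\int f_l\,d\mu$ to a multiple of $1/T$, and let $\mathcal M$ contain one law from each class. Set $\Pi=\{\pi_M:M\in\mathcal W\times\mathcal M\}$. Then
$$
\log|\Pi|\le C\big(d\log T+\log(2K)\log^{q+2}T\big)\le CD\log(2K)\log T .
$$
For every model $M$, some $M'\in\mathcal W\times\mathcal M$ has $|R_M-R_{M'}|\le C/T$ for all contexts and assortments. Under $M$, the policy $\pi_{M'}$ is thus within $C/T$ of optimal in every context.

**The two regimes.** In regime (B), let $\mu=\mu^\star$. In regime (A), let $\mu$ be the average over $t$ of the marginal laws of $\omega_t$ in the interaction with Algorithm 1. Put $M=(w^\star,\mu)$. In both regimes, the independence assumption gives, for every policy $\pi$,
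$$
\mathbb E\sum_tR_t(\pi(c_t))=\mathbb E\sum_tR_M(\pi(c_t)),
$$
where $R_M$ is evaluated in context $c_t$. Hence $\mathrm{Reg}_T(\pi)\le\mathrm{Reg}_T(\pi_{M'})+C$ for every $\pi$, and Theorem 2 completes the proof. ∎

## F Proof of Theorem 4

### F.1 The algorithm

**Confidence intervals.** Let $\Lambda=\log(2N^2T^2)$. For $i\ne j$, let $n_{ij}$ count the earlier rounds in which both items were offered and one of the two was bought. Let $\hat p_{ij}$ be the fraction of those rounds in which $i$ was bought. Define
$$
\mathcal C_{ij}=\Big\{p\in[0,\tfrac12]:\ |\hat p_{ij}-p|\le\sqrt{2p\Lambda/n_{ij}}+\Lambda/n_{ij}\Big\},
$$
with $\mathcal C_{ij}=[0,\frac12]$ if $n_{ij}=0$.

Item $i$ is *eligible* for $j$ if $\mathcal C_{ij}\ne\emptyset$. In that case, let $U_{ij}$ be the maximum of $p/(1-p)$ over $\mathcal C_{ij}$. Let $L_{ij}$ be the minimum, rounded down to a multiple of $1/(KT)$. Item $j$ is eligible for itself, with $L_{jj}=U_{jj}=1$.

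**Arms.** An arm is a pair $a=(j,V)$, consisting of an *anchor* $j\in[N]$ and a level $V\in\{1,1+\frac1T,\dots,K\}$. Its assortment $S_t(a)$ maximizes $\sum_{i\in S}r_iU_{ij}$ over sets $S\ni j$ of eligible items with $|S|\le K$ and $\sum_{i\in S}L_{ij}\le V$. For $S=S_t(a)$, put
$$
A'=\min\Big\{\sum_{i\in S}r_iU_{ij},\,V\Big\},\qquad V'=\max\Big\{\sum_{i\in S}L_{ij},\,A'\Big\},\qquad\tilde R_t(a)=\frac{A'}{\zeta_{tj}+V'},
$$
where $\zeta_{tj}=v_{t0}/v_j$. Note that $1\le V'\le V$ and $\tilde R_t(a)\in[0,1]$.

**Features.** Let $k$ be the power of two with $V'\in[k,2k)$, and let $\bar k=3k/2$. Then
$$
\tilde R_t(a)=\sum_{l\ge0}\frac{A'}{\bar k}\Big(1-\frac{V'}{\bar k}\Big)^l\cdot\Big(\frac{\bar k}{\zeta_{tj}+\bar k}\Big)^{l+1}.
$$
In each term, the first factor is known and is at most $\frac43\,3^{-l}$ in absolute value. The second factor lies in $[0,1]$ and depends only on $(t,j,k,l)$.

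Truncating the series gives known features $\phi_t(a)\in\mathbb R^{Nm}$, indexed by $(j,k,l)$, with $m\le C\Lambda^2$. For some unknown $\theta_t$, we have $|\tilde R_t(a)-\phi_t(a)^\top\theta_t|\le1/T$ for all arms. Arms with different anchors use disjoint coordinates.

> **Algorithm 2 (Anchor-MNL).** Set $\eta=\Lambda/\sqrt{mT}$ and $\gamma=4\eta Nm$. In round $t$:
> 1. Compute $S_t(a)$ and $\phi_t(a)$ for all arms. Compute a design $\lambda_t$ on the arms that spans the features and gives each of them leverage at most $2Nm$.
> 2. Set $Q_t(a)\propto\exp(\eta\sum_{\tau<t}\hat g_\tau(a))$, $\;P_t=(1-\gamma)Q_t+\gamma\lambda_t$, and $\Sigma_t=\mathbb E_{P_t}\phi_t\phi_t^\top$.
> 3. Draw $a_t\sim P_t$, offer $S_t(a_t)$, and receive the revenue $Y_t\in[0,1]$.
> 4. Set $\hat g_t(a)=\phi_t(a)^\top\Sigma_t^+\phi_t(a_t)\,Y_t+\eta\|\phi_t(a)\|_{\Sigma_t^+}^2$.

We assume $\gamma\le1/2$, since otherwise the claimed bound exceeds $T$ and any algorithm satisfies it. There are at most $NKT$ arms. Each $S_t(a)$ is found by a knapsack dynamic program over items, cardinalities and rounded weights. The design is a $2$-approximate G-optimal design, which can be computed in polynomial time. The total running time is therefore $\mathrm{poly}(N,T)$.

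### F.2 Main proof of Theorem 4

Let $\varepsilon_t(a)=R_t(S_t(a))-\phi_t(a)^\top\theta_t$, and define
$$
E_{tj}=\mathbb E_{a\sim P_t}\big[\varepsilon_t(a)^2\,\mathbf 1\{a\text{ has anchor }j\}\big].
$$

**Lemma F.1.** *(a) For each $S^\star\in\mathcal S$, there is an arm $a^\star$ with $\mathbb E\sum_t\phi_t(a^\star)^\top\theta_t\ge\mathbb E\sum_tR_t(S^\star)-C$.*

*(b) For each $j$, we have $\mathbb E\sum_tE_{tj}\le CN\Lambda^2$.*

Since $\|\phi_t(a)\|^2_{\Sigma_t^+}\le2Nm/\gamma=1/(2\eta)$, we have $\eta|\hat g_t|\le1$. The standard inequality for exponential weights gives
$$
\sum_t\hat g_t(a^\star)-\sum_t\mathbb E_{Q_t}\hat g_t\le\frac{\log(NKT)}\eta+\eta\sum_t\mathbb E_{Q_t}\hat g_t^2 . \tag{10}
$$
Let $\mathbb E_t$ condition on the past and $v_{t0}$. Since $Q_t\le2P_t$, we have $\mathbb E_{Q_t}\|\phi_t\|^2_{\Sigma_t^+}\le2Nm$, and hence $\mathbb E_t\mathbb E_{Q_t}\hat g_t^2\le6Nm$. The mean of the estimate is
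$$
\mathbb E_t\hat g_t(a)=\phi_t(a)^\top\theta_t+\phi_t(a)^\top\Sigma_t^+\mathbb E_{P_t}[\phi_t\varepsilon_t]+\eta\|\phi_t(a)\|^2_{\Sigma_t^+}.
$$

Let $j^\star$ be the anchor of $a^\star$. The matrix $\Sigma_t$ is block diagonal by anchor. By Cauchy–Schwarz, the middle term at $a^\star$ is at least $-\|\phi_t(a^\star)\|_{\Sigma_t^+}\sqrt{E_{tj^\star}}$. The AM–GM inequality then gives
$$
\mathbb E_t\hat g_t(a^\star)\ge\phi_t(a^\star)^\top\theta_t-\frac{E_{tj^\star}}{4\eta}.
$$

The vector $\bar\phi=\mathbb E_{Q_t}\phi_t$ satisfies $\bar\phi\bar\phi^\top\preceq2\Sigma_t$, so $\|\bar\phi\|^2_{\Sigma_t^+}\le2$. Using Cauchy–Schwarz again,
$$
\mathbb E_t\mathbb E_{Q_t}\hat g_t\le\mathbb E_{a\sim P_t}R_t(S_t(a))+3\Big(\sum_jE_{tj}\Big)^{1/2}+3\gamma+2\eta Nm .
$$
Substitute these bounds into (10), and apply Lemma F.1 and Jensen's inequality. The regret against $S^\star$ is at most
$$
C\Big(\frac{N\Lambda^2}\eta+\eta NmT+\sqrt{TN^2\Lambda^2}\Big)\le CN\Lambda\sqrt{mT}\le CN\Lambda^2\sqrt T .\qquad∎
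$$

### F.3 Proof of Lemma F.1

Suppose that $i$ and $j$ are both offered and one of them is bought. Then $i$ is the one bought with probability $p_{ij}=v_i/(v_i+v_j)$, whatever the past, the assortment and $v_{t0}$ are. By Bernstein's inequality and a union bound, with probability at least $1-1/T$, every $p_{ij}$ satisfies the inequality in the definition of $\mathcal C_{ij}$ in all rounds.

Since $|\varepsilon_t|\le2$, the rounds in which some inequality fails contribute at most $C$ to either expectation. We consider only the other rounds, and write $\rho_{ij}=v_i/v_j$.

**Part (a).** Let $j$ be the most attractive item of $S^\star$. Let $V$ be the smallest level that is at least $\sum_{i\in S^\star}\rho_{ij}\in[1,K]$, and set $a^\star=(j,V)$. Each $i\in S^\star$ is eligible for $j$ and has $L_{ij}\le\rho_{ij}\le U_{ij}$. Thus $S^\star$ is feasible for $a^\star$, and $A'\ge\sum_{i\in S^\star}r_i\rho_{ij}$. Since $V'\le V$, we get $\tilde R_t(a^\star)\ge R_t(S^\star)-1/T$, which proves (a).

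**Part (b).** Let $p'\in\mathcal C_{ij}$ and $\delta=\Lambda/(n_{ij}+1)$. If $n_{ij}\ge1$, both $\sqrt{p'}$ and $\sqrt{p_{ij}}$ are within $C\sqrt\delta$ of $\sqrt{\hat p_{ij}}$. Hence
$$
|p'-p_{ij}|\le C\big(\sqrt{p_{ij}\delta}+\delta\big),
$$
and this is trivial if $n_{ij}=0$. Since $p'\le1/2$ and $1/(1-p_{ij})=1+\rho_{ij}$, it follows that
$$
d_{ij}:=\max\big\{|L_{ij}-\rho_{ij}|,\,|U_{ij}-\rho_{ij}|\big\}\le C\Big(\sqrt{\rho_{ij}(1+\rho_{ij})\delta}+(1+\rho_{ij})\delta\Big)+\frac1{KT}.
$$

Consider an arm $a$ with anchor $j$ and assortment $S$. By construction, $A'$ lies between $\sum_Sr_iL_{ij}$ and $\sum_Sr_iU_{ij}$. Likewise, $V'$ lies between $\sum_SL_{ij}$ and $\sum_SU_{ij}$. Let $p_i$ be the true probability that $i$ is bought from $S$ in round $t$, and define
$$
X_t(a)=\Lambda\sum_{i\in S\setminus\{j\}}\frac{p_i+p_j}{n_{ij}+1}.
$$
Using $\tilde R_t(a)\le1$, and then Cauchy–Schwarz with $\sum_ip_i\le1$, we obtain
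$$
|\tilde R_t(a)-R_t(S)|\le\frac{2\sum_{i\in S\setminus\{j\}}d_{ij}}{\zeta_{tj}+\sum_{i\in S}\rho_{ij}}\le C\Big(\sqrt{X_t(a)}+X_t(a)+\frac1T\Big).
$$
The left side is also at most $1$, so $\varepsilon_t(a)^2\le C(X_t(a)+T^{-2})$.

When $a$ is played, $p_i+p_j$ is the conditional probability that $n_{ij}$ increases by one. Therefore
$$
\mathbb E\sum_tX_t(a_t)\,\mathbf 1\{a_t\text{ has anchor }j\}\le\Lambda\sum_{i\ne j}\sum_{l=1}^T\frac1l\le CN\Lambda^2 .
$$
This proves (b). ∎
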